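# Embedded Independence with Missing Data: PSPACE-Complete for Relations, Undecidable with One Complete Attribute or with Real-Valued Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

When data may be missing, an independence statement can be required to hold only where its condition is complete. Implication under this semantics is well understood for saturated statements. We study statements that need not be saturated. Over relations these are the embedded multivalued dependencies, whose implication problem is undecidable without missing data. We show that it becomes PSPACE-complete when every attribute admits the null marker, for finite and unrestricted relations alike, and also when the set of attributes is undetermined. Declaring a single attribute complete makes it undecidable again. For real-valued random variables with arbitrary Borel distributions, implication is undecidable even when every variable admits missing data. So is the question whether an implication over finite domains tolerates small errors, uniformly in the domain sizes. Both probabilistic results hold for instances that are exactly valid over all finite domains.

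## 1 INTRODUCTION

The statement $I(Y,Z|X)$ says that $Y$ and $Z$ are independent given $X$. In probability theory it is a conditional independence (CI) statement. In databases it is an embedded multivalued dependency (EMVD), which says that the projection on $XYZ$ splits without loss into $XY$ and $XZ$ [Fagin (1977)]. The statement is *saturated* if $XYZ$ contains all variables. Implication is tractable for saturated statements. In general it is undecidable, both for relations [Herrmann (1995)] and for discrete distributions [Kühne and Yashfe (2022); Li (2023)].

Real data have missing entries. Lien (1982) and Link (2013) therefore impose independence only where no value of $X$ is missing. Koehler and Link (2014) characterized implication under this semantics for saturated statements over fixed and undetermined sets of variables, and showed that the relational and probabilistic problems agree. This leaves the statements for which the classical problem is hard.

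The classical undecidability proofs do not carry over, because a missing value switches statements off. Consider a roster with attributes *d(octor)*, *w(ard)* and *h(ours)*, where $-$ marks a missing value.

| d | w | h |
|---|---|---|
| Ann | − | night |
| Ann | − | − |
| − | − | night |

It satisfies $I(d,w|\emptyset)$, and it satisfies $I(d,h|w)$ vacuously. It violates their classical consequence $I(d,wh|\emptyset)$, since the row $(-,-,-)$ is absent. We show that every invalid inference between EMVDs is refuted by a table of this kind, with only one data value per column.

**Contribution.** Section 2 fixes the relational semantics. Section 3 characterizes implication of arbitrary EMVDs when all attributes admit missing data. Section 4 proves PSPACE-completeness for fixed and undetermined sets of attributes. Section 5 proves that one complete attribute, that is, one `NOT NULL` column, makes the problem undecidable. This locates the boundary of decidability exactly in terms of the number of complete attributes. Sections 6 and 7 prove that, with no complete variable at all, implication is undecidable for real-valued variables, and error-tolerant implication is undecidable for finite domains. We do not classify exact probabilistic implication over finite domains. Section 8 discusses related work, and Section 9 concludes.

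## 2 EMBEDDED STATEMENTS OVER RELATIONS

Let $V$ be a finite set of attributes. Each has an infinite domain that contains the null marker $-$. A *relation* is a set of tuples over $V$. A tuple is *$X$-total* if it has no null on $X$. We write unions of attribute sets by juxtaposition.

**Definition 1** *Let $X,Y,Z\subseteq V$ be disjoint. A relation $r$ satisfies $I(Y,Z|X)$ if, for all $X$-total $t_1,t_2\in r$ with $t_1(X)=t_2(X)$, some $t\in r$ has $t(XY)=t_1(XY)$ and $t(XZ)=t_2(XZ)$.*

We say that $t$ results from *applying* the statement to $(t_1,t_2)$. Nulls in $Y$ and $Z$ are copied like any other value. For $XYZ=V$ this is Lien's definition, as used in Section 7 of Koehler and Link (2014).

| PROBLEM: | Implication with complete attributes $S$ |
|---|---|
| INPUT: | $S\subseteq V$, and a finite set $\Sigma\cup\{\varphi\}$ of statements over $V$ |
| OUTPUT: | Yes, if every $S$-total relation that satisfies $\Sigma$ satisfies $\varphi$; No, otherwise |

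*Finite implication* considers finite relations only. The classical problem is the case $S=V$. In Sections 3 and 4 we take $S=\emptyset$ and write $\Sigma\models\varphi$.

## 3 CHARACTERIZING IMPLICATION

Fix $\varphi=I(Y,Z|X)$. Let $\Sigma[X]$ contain the statements $I(Y',Z'|X')$ of $\Sigma$ with $X'\subseteq X$, each listed in both orientations. A set $N$ is *split* by $(Y',Z')$ if $N\subseteq Y'Z'$ and $N$ meets both $Y'$ and $Z'$.

**Definition 2** *Let $N$ be split by $(Y,Z)$. The $N$-reachable subsets of $X$ are generated by two rules, in which $I(Y',Z'|X')$ ranges over $\Sigma[X]$.*

- *Start: if $(Y',Z')$ splits $N$, then $X\cap X'Y'Z'$ is $N$-reachable.*
- *Step: if $L$ is $N$-reachable, $X'\subseteq L$ and $N\subseteq Y'$, then $(L\cap X'Y')\cup(X\cap Z')$ is $N$-reachable.*

**Theorem 3** *$\Sigma\models\varphi$ if and only if $X$ is $N$-reachable for every $N$ split by $(Y,Z)$. If $\Sigma\not\models\varphi$, there is a counterexample with all entries in $\{1,-\}$. In particular, implication and finite implication coincide.*

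**Proof** Suppose $r$ satisfies $\Sigma$, and $(t_1,t_2)$ witnesses a violation of $\varphi$. Let $\omega$ be the tuple over $XYZ$ that equals $t_1$ on $XY$ and $t_2$ on $XZ$. Choose a minimal $N\subseteq YZ$ such that no tuple of $r$ agrees with $\omega$ on $XN$. The tuples $t_1,t_2$ show that $(Y,Z)$ splits $N$.

We claim that for each $N$-reachable $L$, some tuple agrees with $\omega$ on $LN$.

For the start rule, $N\cap Y'$ and $N\cap Z'$ are proper subsets of $N$. By minimality, some tuples agree with $\omega$ on $X\cup(N\cap Y')$ and on $X\cup(N\cap Z')$, respectively. They are $X'$-total and agree on $X'$, and applying the statement to them gives the required tuple.

For the step rule, apply the statement to $(t,t_1)$, where $t$ agrees with $\omega$ on $LN$. This proves the claim, so $X$ is not $N$-reachable.

Conversely, suppose $X$ is not $N$-reachable. Consider the tuples with entries in $\{1,-\}$ that are null outside $XN$. Let $r$ contain such a tuple if

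- it has a $1$ in $N$, or
- its set of attributes with entry $1$ is contained in an $N$-reachable set.

Let $t_1$ have its ones on $X\cup(N\cap Z)$, and let $t_2$ have them on $X\cup(N\cap Y)$. Both belong to $r$. Applying $\varphi$ would give a tuple that is $1$ on $X$ and null on $N$, and $r$ has no such tuple. So $r$ violates $\varphi$.

Now let $I(Y',Z'|X')\in\Sigma$, and let $t,t'\in r$ be $X'$-total and agree on $X'$. They prescribe a tuple on $X'Y'Z'$. We extend it to a member of $r$, putting nulls wherever nothing else is specified.

*Case 1.* The prescribed tuple has a $1$ in $N$. Then its extension is in $r$.

*Case 2.* Some attribute of $N$ lies outside $X'Y'Z'$. Give that attribute the value $1$.

*Case 3.* Otherwise the prescribed tuple is defined and null on all of $N$. Since it is $X'$-total, $X'\subseteq X$ and $N\subseteq Y'Z'$. If $(Y',Z')$ splits $N$, its ones lie in the set given by the start rule. If not, say $N\subseteq Y'$. Then $t$ is null on $N$, so the ones of $t$ lie in an $N$-reachable set $L\supseteq X'$. The prescribed ones lie in the set obtained from $L$ by the step rule.

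Hence $r$ satisfies $\Sigma$. ▮

**Example 4** *The statements $I(y,z|x_1)$ and $I(yz,x_2|x_1)$ imply $I(y,z|x_1x_2)$. The only split set is $N=yz$. The first premise starts at $\{x_1\}$, and the second steps to $\{x_1,x_2\}$. In the introduction, nothing is reachable for $N=dh$, and the construction returns the roster shown there.*

## 4 COMPLEXITY & PURE IMPLICATION

**Theorem 5** *Implication without complete attributes is PSPACE-complete. It is PSPACE-hard already for conclusions $I(y,z|X)$ with single attributes $y,z$.*

**Proof** For each $N$, a path to $X$ can be guessed while storing one subset of $X$. Savitch's theorem and a loop over all $N$ give membership in PSPACE.

For hardness we reduce from acceptance by a deterministic linear bounded automaton. Let $X$ consist of

- attributes $(i,a)$, meaning that cell $i$ holds the symbol $a$;
- attributes $(i,q)$, meaning that the head is at cell $i$ in state $q$;
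- one attribute $e$ for each transition at each cell.

Configurations are then subsets of $X$. Let $L_0$ be the initial one, and let $T_i$ contain all symbol attributes of cells other than $i$.

The set $\Sigma$ contains $I(y,z|L_0)$. If $e$ reads $a$ in state $q$ at cell $i$, writes $a'$, and moves to cell $i'$ in state $q'$, then $\Sigma$ contains
$$I(yzT_i,\ e\mid (i,q)(i,a))\quad\text{and}\quad I(yzT_i,\ (i,a')(i',q')\mid e).$$
For each accepting state $q$ and each $i$, it contains $I(yz,\ X-(i,q)\mid(i,q))$.

The only split set is $N=yz$, and the only start is $L_0$. The first statement for $e$ attaches $e$ to a configuration in which it is applicable, discarding any earlier transition attribute. The second performs $e$, and performing it again changes nothing. So, until an acceptance statement is used, the reachable sets are the configurations of the run, each with at most one transition attribute. That attribute is either applicable or has just been performed. Thus $X$ is reachable exactly when the automaton accepts. ▮

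Following Koehler and Link (2014), we also admit *open* statements $I(Y|X)$, which over $V$ mean $I(Y,V-XY|X)$. Let $V_0$ be the set of attributes named in $\Sigma\cup\{\varphi\}$. Then $\Sigma$ *purely implies* $\varphi$ if it implies $\varphi$ over every finite $V\supseteq V_0$.

**Corollary 6** *For embedded and open statements without complete attributes, pure implication is equivalent to implication over $V_0\cup\{v_0\}$, where $v_0$ is one new attribute. It is PSPACE-complete.*

**Proof** Attributes outside $V_0$ occur in no condition. Each statement has either all of them on one side or none of them. Hence the tests of Theorem 3 depend only on $N\cap V_0$ and on whether $N\subseteq V_0$. Every such test occurs over $V_0\cup\{v_0\}$. Hardness follows from Theorem 5, whose instances have no open statements. ▮

## 5 ONE COMPLETE ATTRIBUTE

Herrmann (1995, 2006) proved that implication and finite implication of EMVDs over total relations are undecidable. We show that one complete attribute can force many others to be complete within a part of the relation.

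**Theorem 7** *Implication and finite implication with exactly one complete attribute are undecidable.*

Let $\Sigma_0$ and $\varphi_0=I(Y_1,Y_2|X_0)$ be a classical instance over $U$. Fix distinct $A_1,A_2\in U$. Add an attribute $z$, the complete attribute $s$, and the set of *flags*
$$X=\{\ell_A,p_A: A\in U\}\cup\{q,e_1,e_2\}.$$
Put $\Lambda=\{\ell_A:A\in U\}$ and $\varphi=I(U,z|X)$. Let $\Sigma$ contain the following statements, for all $A\in U$ and $i\in\{1,2\}$.

- **R1.** $I(U-A,\ z\mid X)$ and $I(U-A,\ z\mid XA)$.
- **R2.** $I(A,\ U-A\mid q)$.
- **R3.** $I(s,\ p_A\mid A)$ and $I(s,\ (U-A)z\mid Ap_A)$.
- **R4.** $I(\ell_AA,\ p_A(U-A)z\mid s)$.
- **R5.** $I(Uz,\ X-\ell_Ap_A\mid \ell_Ap_A)$.
- **R6.** $I(sX_0,\ e_i\Lambda\mid q)$.
- **R7.** $I(Y',Z'\mid X's\Lambda)$ for each $I(Y',Z'|X')\in\Sigma_0$.
- **R8.** $I(e_i,\ U-X_0Y_i\mid sX_0Y_i\Lambda)$.
- **R9.** $I(e_1,e_2\mid sU\Lambda)$.
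- **R10.** $I(s,\ \ell_{A_1}A_1\mid e_1e_2A_2)$.

Theorem 7 follows from the next two lemmata, both of which preserve finiteness.

**Lemma 8** *If an $s$-total relation $r$ satisfies $\Sigma$ and violates $\varphi$, then some total relation satisfies $\Sigma_0$ and violates $\varphi_0$.*

**Proof** Let $(t_1,t_2)$ violate $\varphi$, and let $\omega$ be the missing tuple over $XUz$. A tuple *carries* a flag if it agrees with $\omega$ on that flag. Call a tuple *$A$-near* if it agrees with $\omega$ on $XUz-A$.

The first statement of R1 gives an $A$-near tuple $n_A$ for each $A\in U$. If $\omega(A)$ were not null, applying the second statement to $(t_1,n_B)$, with $B\ne A$, would give $\omega$. So $\omega$ is null on $U$, and every $A$-near tuple is non-null at $A$.

Repeated use of R2 gives a tuple $w$ with $w(A)=n_A(A)$ for all $A$, which carries $q$. Put $s_0=w(s)$. This value is not null, which is our only use of completeness.

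Apply the first statement of R3 to $(w,n_A)$, and the second to the result and $n_A$. This gives a tuple $m_A$ that has $s$-value $s_0$, carries $p_A$, and agrees with $\omega$ on $(U-A)z$. We deduce:

> $(*)$ If $t(s)=s_0$ and $t$ carries $\ell_A$, then some $A$-near tuple has the $A$-value $t(A)$. In particular, $t(A)$ is not null.

Indeed, apply R4 to $(t,m_A)$, and then R5 to the result and $t_1$.

Call a tuple *working* if it has $s$-value $s_0$ and carries all of $\Lambda$. Let $r_0$ be the projection of the working tuples on $U$. It is total by $(*)$, and it satisfies $\Sigma_0$ by R7. Applying R6 to $(w,t_1)$ gives working tuples $w_1,w_2$ that agree on $X_0$, where $w_i$ carries $e_i$.

Suppose $r_0$ satisfies $\varphi_0$. Then some working tuple $t$ agrees with $w_i$ on $X_0Y_i$ for both $i$. Applying R8 to $(w_i,t)$, and R9 to the two results, gives a working tuple $t'$ that carries both $e_1$ and $e_2$. By $(*)$, there is an $A_2$-near tuple $n$ with $n(A_2)=t'(A_2)$. Applying R10 to $(t',n)$ gives a tuple that has $s$-value $s_0$, carries $\ell_{A_1}$, and is null at $A_1$. This contradicts $(*)$. ▮

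**Lemma 9** *If a total relation $r_0$ satisfies $\Sigma_0$ and violates $\varphi_0$, then some $s$-total relation satisfies $\Sigma$ and violates $\varphi$.*

**Proof** Let $D$ be the set of values in $r_0$. For $w\in(D\cup\{-\})^U$, let $[w]$ be its set of non-null attributes.

If $w$ is total, permute $D$ in each column to obtain a copy $r_w$ of $r_0$ in which a pair $(w_1,w_2)$ with $w_1=w$ violates $\varphi_0$. Otherwise put $r_w=\{w\}$ and $w_1=w_2=w$.

We use the tuples $w$ as non-null values of $s$. Write $(w,u,\zeta,K)$ for the tuple with $s$-value $w$, $U$-part $u$, $z$-value $\zeta\in\{1,-\}$, value $1$ on the flags in $K$, and nulls on the other flags. The relation $r$ has two kinds of tuples.

*Small tuples* have $|[w]|\le1$ and $u=w$. Here $K$ and $\zeta$ are arbitrary, except that $\zeta=1$ when $[w]=\emptyset$.

*Large tuples* have $|[w]|\ge2$, $[u]\subseteq[w]$ and arbitrary $\zeta$, subject to the following conditions.

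- (a) If $\ell_A\in K$ and $A\in[w]$, then $A\in[u]$.
- (b) If $p_A\in K$, then $A\in[w]$ and $[u]\subseteq\{A\}$.
- (c) If $\Lambda\subseteq K$, then $u\in r_w$.
- (d) If $q\in K$, then $u(X_0)=w(X_0)$.
- (e) If $e_i\in K$, then $u(X_0Y_i)=w_i(X_0Y_i)$.
- (f) $K$ does not contain both $e_1$ and $e_2$.

By (f), only small tuples are $X$-total. They include tuples that are null on $U$ and tuples that are null at $z$, but none that is null on $Uz$. So $\varphi$ fails.

We check $\Sigma$. In each required tuple, set the unmentioned flags to null, and set $\zeta=1$ if $z$ is unmentioned.

*R1.* Only small tuples are involved. For the first statement, give $A$ a non-null value if the prescribed part on $U-A$ is null, and a null otherwise. For the second, $A$ is non-null, so $\zeta$ is free.

*R2.* For the prescribed $u$, use $(u,u,1,\{q\})$.

*R3.* The prescribed $s$-value $w$ has $A\in[w]$. Use the $u$ that has the prescribed value at $A$ and is null elsewhere. For the second statement this is the prescribed $U$-part, by (b).

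*R4.* At a small $w$ the $U$-part is fixed. At a large $w$, the result inherits (a) from the first tuple and (b) from the second. The other conditions are vacuous.

*R5.* By (a) and (b), a large tuple with flags $\ell_A,p_A$ has $[u]=\{A\}$. So every prescribed pair $(u,\zeta)$ occurs in a small tuple, with any flags.

*R6.* Use $u=w_i$. It has the prescribed $X_0$-part by (d).

*R7.* Use that $r_w$ satisfies $\Sigma_0$.

*R8.* The result has the $U$-part of the second tuple, and inherits (e) from the first.

*R9.* The common $U$-part is total and lies in $r_w$. By (e) and the choice of $(w_1,w_2)$, it cannot occur with $e_1$ in one tuple and with $e_2$ in the other. So the result is one of the two tuples with some flags removed, and it lies in $r$.

*R10.* By (f), both tuples are small. They have the same $w$, with $[w]=\{A_2\}$, and all flags are free. ▮

## 6 REAL-VALUED RANDOM VARIABLES

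A *model* is now a Borel probability measure on $(\mathbb R\cup\{-\})^V$. Other standard Borel domains can be coded in $\mathbb R$. A model satisfies $I(Y,Z|X)$ if $Y$ and $Z$ are conditionally independent given $X$ on the event that $X$ is complete. For finite domains this is the semantics of Link (2013).

The *defect* of the statement is the total variation norm of the difference of two measures, both restricted to that event. One is the law of $XYZ$. The other is the conditional product, over $X$, of the laws of $XY$ and $XZ$.

We say that $\Sigma$ *robustly implies* $\varphi$ if for each $\varepsilon>0$ there is $\delta>0$ with the following property. In every finite-domain model in which all members of $\Sigma$ have defect at most $\delta$, the defect of $\varphi$ is at most $\varepsilon$.

**Theorem 10** *Let every variable admit missing data. It is undecidable whether $\Sigma$ implies $\varphi$ over all real-valued models. It is also undecidable whether $\Sigma$ robustly implies $\varphi$. Both assertions hold for instances in which $\Sigma$ implies $\varphi$ over all models that have a density with respect to a product of $\sigma$-finite measures, and hence over all finite domains.*

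For $A\subseteq V$, let $\mu_A$ be the law of $A$ restricted to the event that $A$ is complete. If $B\subseteq A$, the marginal of $\mu_A$ on $B$ is at most $\mu_B$. Hence $\mu_{XY}=\mu_X\otimes\kappa_{Y|X}$ for a sub-probability kernel $\kappa_{Y|X}$.

**Lemma 11** *(i) The defect of $I(Y,Z|X)$ lies between $m$ and $3^{|YZ|}m$, where*
$$m=\max_{Y'\subseteq Y,\ Z'\subseteq Z}\|\mu_{XY'Z'}-\mu_{XZ'}\otimes\kappa_{Y'|X}\|.$$

*(ii) Let $\nu_A$ be finite measures on $\mathbb R^A$ with $\nu_\emptyset=1$, such that the marginal of $\nu_A$ on each $B\subseteq A$ is at most $2\nu_B$. For $\epsilon=2^{-|V|-1}$, some model has $\mu_A=\epsilon^{|A|}\nu_A$ for all $A$.*

**Proof** (i) Each displayed difference arises by restriction and marginalization from the signed measure that defines the defect. Conversely, inclusion–exclusion recovers that measure, on each pattern of missing values, from marginals of these differences. There are $3^{|YZ|}$ terms in total.

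(ii) On the event that exactly $B$ is observed, use the measure $\sum_{A\supseteq B}(-1)^{|A-B|}\epsilon^{|A|}\nu_A|_B$, where $|_B$ denotes the marginal. The term $A=B$ dominates the sum of the others, so this measure is nonnegative. Möbius inversion gives the claim. ▮

We use a theorem of Gurevich (1966); see also Gurevich and Lewis (1984). Consider finite semigroup presentations together with two words $u,v$. *No recursive set contains all instances in which $u=v$ follows from the relations, and excludes all instances in which $u\neq v$ in some finite semigroup satisfying the relations.* After naming subwords by new generators and identifying generators declared equal, we may assume that all relations have the form $fg=h$, and that $f,g,h,u,v$ are generators, with $u,v$ distinct symbols.

Let $W$ consist of variables $x_1,\dots,x_6$ and variables $g_{ij}$, for all generators $g$ and all $i\ne j$. As variables, $u$ and $v$ abbreviate $u_{12}$ and $v_{12}$. Put $O=\{u,v,x_2\}$, $V=W\cup\{a,b,c,d\}$, and
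$$\varphi=I(a,b\mid Wcd).$$
Mutual independence of a list $(V_1,\dots,V_k)$ stands for the statements $I(V_j,V_1\cdots V_{j-1}|\emptyset)$. The set $\Sigma$ consists of the following.

- **P1.** Mutual independence of $(x_1,\dots,x_6)$, and $I(u,x_2|\emptyset)$.
- **P2.** $I(g_{ij},\ W-g_{ij}x_ix_j\mid x_ix_j)$ for each variable $g_{ij}$.
- **P3.** $I(h_{ik},\ x_ix_jx_k\mid f_{ij}g_{jk})$ and $I(f_{ij}g_{jk},\ x_ix_k\mid h_{ik})$, for each relation $fg=h$ and all distinct $i,j,k$.
- **P4.** Mutual independence of each of the lists $(W,a,c,d)$, $(W,b,c,d)$, $(W,a,b)$, $(uv,a,b,c)$ and $(x_2,a,b,c)$.
- **P5.** $I(uv,x_2\mid abc)$ and $I(b,\ W-O\mid Oac)$.
- **P6.** $I(b,d\mid Wac)$, $I(b,c\mid Wad)$ and $I(c,d\mid Wab)$.

The statements P1–P3 encode the presentation. The statements P4–P6 make $\varphi$ hold unless $uv$ and $x_2$ have a singular dependence on the event that $W$ is complete.

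## 7 CORRECTNESS OF THE REDUCTION

**Lemma 12** *Suppose $u\ne v$ in a finite semigroup satisfying the relations. Then some real-valued model satisfies $\Sigma$ and violates $\varphi$. Moreover, $\Sigma$ does not robustly imply $\varphi$.*

**Proof** Let $G$ be the semigroup with an identity adjoined, and let $\mathbb K$ be $\mathbb R/\mathbb Z$ or $\mathbb Z/q\mathbb Z$. Let $G$ act on $\mathbb K^G$ by $(gx)(m)=x(mg)$. Take $x_1,\dots,x_6$ independent and uniform on $\mathbb K^G$, and put $g_{ij}=x_i-gx_j$. Let $\sigma_A$ be the resulting law of $A\subseteq W$.

This law satisfies P1 and P2. For P3, note that $h_{ik}=f_{ij}+fg_{jk}$. Also, $f_{ij},g_{jk},x_k$ are independent, and $x_i=h_{ik}+hx_k$. These facts give both statements.

Put $\tau=\sigma_{uv}\otimes\sigma_{x_2}$. Its marginals $\tau_A$ equal $\sigma_A$ for $A\subsetneq O$. Let $H$ be the event
$$u_{12}(1)-v_{12}(1)=x_2(v)-x_2(u).$$
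Then $\sigma_O(H)=1$. Since $u\neq v$ in $G$, we have $\tau(H)=0$ for the circle and $\tau(H)=1/q$ for $\mathbb Z/q\mathbb Z$.

Give each of $a,b,c,d$ a single data value. For $A\subseteq W$ and $L\subseteq abcd$, define $\nu_{AL}$ as follows.

- If $L$ contains neither $abc$ nor $abd$, then $\nu_{AL}=\sigma_A$ for $A\ne O$, and $\nu_{OL}=\sigma_O+\tau$.
- If $L=abc$ and $A\subseteq O$, then $\nu_{AL}=\tau_A$.
- In all other cases, $\nu_{AL}=0$.

Lemma 11(ii) applies. Its scaling multiplies each difference in Lemma 11(i) by a power of $\epsilon$, so we may check the identities on $\nu$.

The identities for P1–P3 hold because none of them involves the set $O$. Those for P4 and for the first statement of P5 hold by construction. In P6, each nontrivial identity has zero on both sides.

For the second statement of P5, the kernel of $b$ given $Oac$ is $\rho=d\tau/d(\sigma_O+\tau)$. The identity is exact for $A=O$. For $A\supsetneq O$ its error is $\int\rho\,d\sigma_O\le\tau(H)$.

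Finally, $\nu_{Wabcd}=0$, whereas $\varphi$ requires it to be $\sigma_W$. So $\varphi$ has defect at least $\epsilon^{|V|}$. The circle gives an exact counterexample. The groups $\mathbb Z/q\mathbb Z$ give finite-domain models in which all members of $\Sigma$ have defect $O(1/q)$. ▮

Now fix any model in which all members of $\Sigma$ have defect at most $\delta\le1$. Write $\alpha\approx\beta$ for $\|\alpha-\beta\|=O(\delta)$, and $\alpha\lesssim\beta$ for $\|(\alpha-\beta)^+\|=O(\delta)$. The constants depend only on the instance.

Both relations are preserved by marginalization and by multiplication with a sub-probability kernel. Also,
$$\|\mu\otimes\kappa-\mu\otimes\kappa'\|=\int\|\kappa-\kappa'\|\,d\mu,$$
and likewise for positive parts. So a comparison between two sub-probability kernels under $\mu$ remains valid under any measure whose relevant marginal is $\lesssim\mu$.

Let $B\subseteq\{x_1,\dots,x_6\}$, and let $C$ be a set of variables $g_{ij}$ with $x_i,x_j\in B$. By P1, P2 and induction on $|BC|$,
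$$\mu_{BC}\approx\bigotimes_{x_i\in B}\mu_{x_i}\otimes\bigotimes_{g_{ij}\in C}\kappa_{g_{ij}|x_ix_j}.\tag{1}$$
From now on put $\tau=\mu_{uv}\otimes\mu_{x_2}$. For $E\subseteq\mathbb R^O$, let $\mu_W(E)$ be the mass of the points whose $O$-coordinates lie in $E$.

**Lemma 13** *Suppose $u=v$ follows from the relations. There is an integer $N$, depending only on the instance, such that for all Borel sets $E$ and all $0<\eta\le1$,*
$$\tau(E)\le\eta\quad\Longrightarrow\quad\mu_W(E)=O\big((\sqrt\eta+\delta)^{1/N}\big).$$

**Proof** Fix a derivation of $v$ from $u$. Each step either expands a letter $h$ to $fg$ or contracts $fg$ to $h$. Draw $u$ as an edge from a start node to an end node, and draw each step as a triangle attached on top of the current path. An expansion adds one node and two edges, and a contraction adds one edge. The last edge joins the start node to the end node and has label $v$.

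The diagram is planar and has no loops. So its nodes have a proper colouring with six colours, in which the start node has colour $1$ and the end node has colour $2$.

Give each node of colour $i$ an independent value with measure $\mu_{x_i}$. Give each edge with label $g$, from colour $i$ to colour $j$, a value drawn from $\kappa_{g_{ij}|x_ix_j}$ at the values of its endpoints. Let $M_t$ be the resulting measure on the diagram after $t$ steps, and $M$ the final one. All factors have mass at most one. Hence the marginal of $M_t$ on an edge or on two consecutive edges, with their nodes, is at most the corresponding product in (1).

*Upper bound.* We claim that the marginal of $M_t$ on the end node and all edges is $\lesssim\mu_{x_2}\otimes\beta_t$, for a sub-probability measure $\beta_t$ on the edge values. For $t=0$ this follows from (1) and $I(u,x_2|\emptyset)$.

Consider a contraction. By (1) and the first statement of P3, under $\mu_{x_ix_jx_kf_{ij}g_{jk}}$ the kernel of the new edge can be replaced by $\lambda=\kappa_{h_{ik}|f_{ij}g_{jk}}$. So $M_{t+1}\approx M_t\otimes\lambda$. As $\lambda$ depends only on edge values, take $\beta_{t+1}=\beta_t\otimes\lambda$.

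Consider an expansion. Let $\theta$ be the kernel that generates the two new edges from $x_i,x_k$, with the new node integrated out. By (1) and the second statement of P3,
$$\mu_{x_ix_kh_{ik}}\otimes\theta\ \lesssim\ \mu_{x_ix_kh_{ik}f_{ij}g_{jk}}\ \approx\ \mu_{x_ix_kh_{ik}}\otimes\lambda',$$
where $\lambda'=\kappa_{f_{ij}g_{jk}|h_{ik}}$. Take $\beta_{t+1}=\beta_t\otimes\lambda'$. This proves the claim.

Let $M(E)$ refer to the first edge, the last edge and the end node. By the claim, there is a sub-probability measure $\beta$ on the values of $uv$ such that, for all $E$,
$$M(E)\le(\beta\otimes\mu_{x_2})(E)+O(\delta).\tag{2}$$

*Lower bound.* Let $k_{g_{ij}}(x_i,x_j)$ be the total mass of $\kappa_{g_{ij}|x_ix_j}$. Let $F(x_1,x_2)$ be the integral of $1_E(\cdot,\cdot,x_2)$ against the kernels of $u$ and $v$. Put
$$\psi(x_1,\dots,x_6)=F(x_1,x_2)\prod_{g_{ij}\notin\{u,v\}}k_{g_{ij}}(x_i,x_j).$$
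Then $0\le\psi\le F\le1$, and $\psi\le k_{g_{ij}}$ for every $g_{ij}$, including $u$ and $v$. By (1), $\int\psi=\mu_W(E)+O(\delta)$. Extend each $\mu_{x_i}$ to a probability measure by an extra point, and let $\psi$ vanish whenever an argument is that point.

The mass $M(E)$ is the integral, over the node values, of $F$ times one factor $k$ for each remaining edge. Complete the two nodes of each factor, by four new nodes, to a six-tuple with one node of each colour. The factor is at least $\psi$ on this tuple, and the tuples are distinct. Add further nodes until each colour has the same number $n$ of nodes. Since $\psi\le1$,
$$M(E)\ \ge\ \int\prod_{\text{all }n^6\text{ tuples}}\psi\ \ge\ \Big(\int\psi\Big)^{n^6}.\tag{3}$$
The last inequality is Jensen's inequality, applied to one colour at a time.

*Combining the bounds.* By Lebesgue decomposition and Markov's inequality, there is a set $J$ of $uv$-values on which $\beta\le\mu_{uv}/\sqrt\eta$, and whose complement has $\mu_{uv}$-measure at most $\sqrt\eta$. Apply (2) and (3) to $E\cap(J\times\mathbb R)$, with $N=n^6$. The rest of $E$ has $\mu_W$-mass at most $\sqrt\eta$. ▮

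**Lemma 14** *In every instance, $\Sigma$ implies $\varphi$ over all models with a density as in Theorem 10. If $u=v$ follows from the relations, then in every model the defect of $\varphi$ is $O(\delta^{1/(4N)})$.*

**Proof** Put $\Pi=\mu_a\otimes\mu_b\otimes\mu_c$. Let $\rho$ be the density, with respect to $\mu_O$, of the absolutely continuous part of $\tau$. Remove from $\mathbb R^O$ a $\mu_O$-null set that carries the singular part. Then $E_\eta=\{\rho<\eta\}$ satisfies $\tau(E_\eta)\le\eta$.

By P4 and the first statement of P5, we have $\mu_{Oabc}\approx\tau\otimes\Pi$. By P4, $\mu_{Oac}\approx\mu_O\otimes\mu_a\otimes\mu_c$. Hence
$$\int\|\kappa_{b|Oac}-\rho\mu_b\|\ d(\mu_O\otimes\mu_a\otimes\mu_c)=O(\delta).$$
The marginal of $\mu_W$ on $O$ is at most $\mu_O$. So P4 and the second statement of P5 give
$$\mu_{Wabc}\approx\rho\,\mu_W\otimes\Pi.\tag{4}$$

By P4, the three statements of P6 give, respectively,
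$$\mu_{Wabcd}\approx\mu_{Wabc}\otimes\mu_d,\qquad \mu_{Wabcd}\approx\mu_{Wabd}\otimes\mu_c,\qquad \mu_{Wabcd}\approx\mu_{Wabc}\otimes\kappa_{d|Wab}.$$
Let $e=\|\kappa_{d|Wab}-\mu_d\|\le2$. The first and third relations, together with (4), yield
$$\int e\rho\ d(\mu_W\otimes\Pi)=O(\delta).$$
The second relation and P4 yield $\mu_{Wabcd}\approx\mu_W\otimes\Pi\otimes\kappa_{d|Wab}$. Also by P4, $\mu_{Wacd}\otimes\kappa_{b|Wcd}\approx\mu_W\otimes\Pi\otimes\mu_d$. By Lemma 11(i), for every $0<\eta\le1$ the defect of $\varphi$ is
$$O\Big(\delta+\int e\ d(\mu_W\otimes\Pi)\Big)=O\big(\delta/\eta+\mu_W(E_\eta)\big).\tag{5}$$

Suppose the model has a density and $\delta=0$. Then $\mu_O$ is absolutely continuous with respect to the product of its marginals on $uv$ and $x_2$, and hence with respect to $\tau$. So $\rho>0$ holds $\mu_O$-almost everywhere, and (5) tends to zero as $\eta\to0$.

Suppose $u=v$ follows from the relations. Apply Lemma 13 in (5), with $\eta=\sqrt\delta$ if $\delta>0$, and with $\eta\to0$ if $\delta=0$. ▮

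**Proof of Theorem 10** By Lemma 14, every constructed instance is valid over models with a density. If $u=v$ follows from the relations, the instance is also valid over all real-valued models, and robustly valid. If a finite semigroup separates $u$ from $v$, it is neither, by Lemma 12. An algorithm for either problem would therefore contradict Gurevich's theorem. ▮

## 8 RELATED WORK

Lien (1982) introduced multivalued dependencies with null markers, and Hartmann and Link (2012) added arbitrary sets of complete attributes. Link (2013) and Koehler and Link (2014) developed the probabilistic counterpart. These works concern saturated statements. The restriction to $\Sigma[X]$ appears in Link (2013) for that case, and Corollary 6 extends the one-variable reduction of Koehler and Link (2014) to embedded dependencies. Köhler and Link (2017) studied inclusion and functional dependencies in SQL. Hannula et al. (2025) studied unconditional independence under a possible-world reading of nulls. We know of no earlier decision procedure for EMVDs with null markers.

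The minimal set $N$ in Theorem 3 follows the completeness proof of Geiger, Paz, and Pearl (1991) for marginal independence. The step rule resembles the subset dependencies of Sagiv and Walecka (1982). The hardness proof follows the automaton simulation of Casanova, Fagin, and Papadimitriou (1984).

Encoding word problems by variables $x_i-gx_j$ is a classical device, used for independence by Kühne and Yashfe (2022). Herrmann (1995) and Li (2023) also reduce from word problems. These arguments rely on values being present. Lemma 13 works instead with sub-probability kernels, using the box inequality underlying Erdős (1964). The measures $\mu_A$ generalize the Möbius parameters of Drton and Richardson (2008). For complete variables, approximate implication was studied by Kaced and Romashchenko (2013) and by Kenig and Suciu (2022). Yashfe (2025) proved undecidability for limits of entropy functions.

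## 9 CONCLUSION

Embedded multivalued dependencies have a decidable implication problem when all attributes admit the null marker. It is PSPACE-complete for fixed and undetermined sets of attributes, and two-valued counterexamples suffice. One complete attribute makes it undecidable. For real-valued random variables, implication is undecidable without any complete variable, and so is robust implication over finite domains.

Two questions remain. We do not know whether the relational problem stays decidable when functional dependencies are added. Our probabilistic reduction uses a growing number of real-valued variables with singular joint laws, and we do not know whether a fixed number of them suffices.
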